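# The Optimal Complexity of Amortized Optimization for Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconstruction under a deep generative prior can be computed by raising the weight of the prior gradually and following the minimizer. Liu, Yang, Zhang and Lei (2023) proved that this reaches the global minimizer when the loss is smooth, a local error bound holds, and the minimizer moves at bounded speed. Their algorithm spends on the order of $\kappa^4\log\kappa$ gradients to advance by one error-bound radius, where $\kappa$ is the condition number. We reduce this cost to $O(\kappa^{5/2})$ with a single-loop algorithm that needs no bound on the speed. We then prove a matching lower bound, which holds for randomized first-order algorithms and already for Gaussian denoising. Our analysis also gives a guarantee for under-determined linear measurements, which the earlier assumptions exclude.

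## 1 Introduction

In an inverse problem, a signal $x_T\in\mathbb R^n$ must be estimated from a measurement
$$y=f(x_T)+e,$$
with a known operator $f$ and noise $e$. Examples are denoising, where $f$ is the identity, and compressed sensing and inpainting, where $f$ is linear with a nontrivial kernel. Generative models supply the prior information that the measurement lacks (Bora et al., 2017). With a normalizing flow of density $p_G$ (Asim et al., 2020; Whang et al., 2021), the estimate is
$$x^*(\lambda)\in\operatorname*{argmin}_x\ -\log p_e(y-f(x))-\lambda\log p_G(x) \tag{1}$$
at a chosen weight $\lambda=\Lambda$, where $p_e$ is the noise density.

Problem (1) is non-convex. The AIPO algorithm of Liu et al. (2023) solves it on a grid of weights from $0$ to $\Lambda$, using gradient descent with warm starts. Their main theorem assumes that the loss is $L$-smooth, that an error bound with constant $\sigma$ holds within distance $\delta$ of $x^*(\lambda)$, and that $x^*(\lambda)$ is unique and $C$-Lipschitz. It concludes that AIPO returns a point within $\varepsilon$ of $x^*(\Lambda)$. With $\kappa=L\sigma$, the loop lengths in their Algorithm 1 amount to
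$$O\Big(\kappa^4\log(2\kappa)\,\frac{C\Lambda}{\delta}+\kappa^2\log\frac{2\delta}{\varepsilon}\Big)$$
gradient evaluations.

In this paper, we show that the dimension-free complexity under those same assumptions is
$$\Theta\Big(\kappa^{5/2}\,\frac{C\Lambda}{\delta}+\kappa^2\log\frac{\delta}{\varepsilon}\Big), \tag{2}$$
whenever $\kappa$ and $C\Lambda/\delta$ exceed an absolute constant and $\varepsilon\le\delta/\sqrt\kappa$. The upper bound saves a factor $\kappa^{3/2}\log\kappa$ in the first term. It also replaces $C\Lambda$ by the actual length of the path, which the algorithm need not know.

The lower bound is the main contribution. One might expect the exponent $2$, since $O(\kappa^2)$ steps halve the error near a minimizer and $C\Lambda/\delta$ balls cover the path. However, the error bound guarantees that descent stays in a ball only if it starts within about $\delta/\sqrt\kappa$ of the center. We prove that no first-order algorithm can avoid the resulting factor $\sqrt\kappa$.

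Section 2 reviews related work. Section 3 presents the algorithm, the theorems and proof sketches, and Section 4 concludes. Complete proofs are in the appendix.

## 2 Backgrounds

We review the two lines of work on which our results draw.

### 2.1 Homotopy Methods

Apart from AIPO, the closest guarantees are those of Song et al. (2019) and Gargiani et al. (2020). The former track a Lipschitz path of global minimizers along the training of a ReLU generator. The latter analyze homotopy SGD under a Polyak–Łojasiewicz (PL) condition on a sublevel set. Descent cannot leave a sublevel set, whereas it can leave the balls considered here. Hazan et al. (2016) study smoothing homotopies under local strong convexity.

Controlling a continuation by its optimality residual is familiar in convex problems (Xiao and Zhang, 2013; Ndiaye and Takeuchi, 2021), and Iwakiri et al. (2022) give a single-loop Gaussian homotopy. Our algorithm uses both ideas. We also use the known principle that error bounds imply quadratic growth (Karimi et al., 2016; Drusvyatskiy and Lewis, 2018).

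### 2.2 Oracle Lower Bounds

For a single smooth $\mu$-PL function, Yue et al. (2023) prove a lower bound of order $(L/\mu)\log(1/\varepsilon)$. Masiha et al. (2026) treat other PL exponents. Guille-Escuret et al. (2022) obtain a squared condition number under a restricted secant inequality, in a class that does not require Lipschitz gradients. These results are analogues of the second term in (2). We know of no earlier lower bound that gives the first.

Our construction uses gated chains and random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020), with geometrically decreasing scales as in Yue et al. (2023). Hiding a topologically forced zero at the end of a long path goes back to Hirsch et al. (1989). Removing such a zero by an infinite shift is the idea behind the example of Kakutani (1943) and the Eilenberg–Mazur swindle. We adapt these ideas to gradient fields with dimension-free constants.

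## 3 Methodology

We first fix the problem and the oracle, then give the algorithm and its analysis.

### 3.1 Maximum A Posteriori Estimation

Write the loss in (1) as
$$F_\lambda=g+\lambda h,\qquad g(x)=-\log p_e(y-f(x)),\qquad h(x)=-\log p_G(x).$$
The function $g$ is known. A *query* at $x$ returns $h(x)$ and $\nabla h(x)$, and hence $\nabla F_\lambda(x)$ for every $\lambda$. As in Liu et al. (2023), the starting point $x^*(0)$ is taken as available. In denoising it equals $y$.

### 3.2 Single-Loop Amortized Optimization for MAP

Our algorithm raises the weight whenever the gradient is small, and raises it as far as the gradient stays small.

> **Algorithm 1**
>
> **Input:** $\Lambda,L,\sigma,\delta,\varepsilon$ and a starting pair $(x,\lambda_0)$, by default $(x^*(0),0)$.
>
> **Initialize:** $\kappa=L\sigma$, $\ r=\delta/(8\sqrt\kappa)$, $\ \lambda=\lambda_0$.
>
> **Repeat:**
> 1. Query $x$.
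> 2. If $\|\nabla F_\lambda(x)\|\le r/\sigma$, replace $\lambda$ by the largest $\lambda'\in[\lambda,\Lambda]$ with $\|\nabla F_{\lambda'}(x)\|\le r/\sigma$.
> 3. If $\lambda=\Lambda$ and $\|\nabla F_\Lambda(x)\|\le\varepsilon/\sigma$, return $x$.
> 4. Set $x\leftarrow x-\nabla F_\lambda(x)/L$.

Step 2 amounts to solving a scalar quadratic equation and needs no further query.

### 3.3 Theoretical Analysis

Fix $\lambda_0\in[0,\Lambda]$ and a global minimizer $x^*(\lambda)$ of $F_\lambda$ for each $\lambda\in[\lambda_0,\Lambda]$.

**Assumption 3.1** (smoothness). $\nabla F_\lambda$ is $L$-Lipschitz for every $\lambda\in[0,\Lambda]$.

**Assumption 3.2** (local error bound). If $\lambda\in[\lambda_0,\Lambda]$ and $\|x-x^*(\lambda)\|\le\delta$, then $\|x-x^*(\lambda)\|\le\sigma\|\nabla F_\lambda(x)\|$.

**Assumption 3.3** (continuity). The path $x^*(\cdot)$ is continuous on $[\lambda_0,\Lambda]$. We denote its length by $\ell$.

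*Remark 3.4.* The first two assumptions force $\kappa\ge1$, and all three together imply $\ell<\infty$ (Lemma A.2). Call an instance *$C$-regular* if it satisfies them with $\lambda_0=0$, the minimizers are unique for $\lambda>0$, and the path is $C$-Lipschitz. This is the setting of Liu et al. (2023), and in it $\ell\le C\Lambda$.

Our first result is the upper bound. We write $\log_+=\max\{\log,0\}$.

**Theorem 3.5.** *Let Assumptions 3.1–3.3 hold, and start Algorithm 1 within distance $r$ of $x^*(\lambda_0)$. For every $\varepsilon>0$, it returns $\hat x$ with $\|\hat x-x^*(\Lambda)\|\le\varepsilon$ after at most*
$$16\,\kappa^{5/2}\frac{\ell}{\delta}+2\kappa^2\log_+\frac\delta\varepsilon+6\kappa^2 \tag{3}$$
*queries.*

*Proof sketch.* The optimality gap never exceeds $Lr^2/2$, and quadratic growth then keeps the iterate in the ball. All increases of $\lambda$ together add at most $Lr\ell+Lr^2$ to the gap. Each gradient step taken before $\lambda=\Lambda$ removes at least $r^2/(2L\sigma^2)$. ∎

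Our second result shows that (3) is optimal.

**Theorem 3.6.** *There are absolute constants $c,c_0>0$ with the following property. Let $L,\sigma,\delta,C,\Lambda,\varepsilon>0$ satisfy $\kappa\ge c_0$, $C\Lambda\ge c_0\delta$ and $\varepsilon\le\delta/\sqrt\kappa$, and let $n$ be even and sufficiently large. Consider any randomized algorithm that makes at most*
$$c\Big(\kappa^{5/2}\frac{C\Lambda}{\delta}+\kappa^2\log\frac\delta\varepsilon\Big)$$
*queries. There is a $C$-regular Gaussian denoising instance in $\mathbb R^n$ with these parameters on which its output satisfies $\|\hat x-x^*(\Lambda)\|>\varepsilon$ with probability at least $3/4$.*

*Proof sketch.* Measure length in units of $\delta/\sqrt\kappa$. We build a chain that costs about $\kappa^2$ queries per unit of motion of the minimizer. It satisfies the error bound only within distance $O(1)$, and the task is to extend the bound to distance $\sqrt\kappa$.

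To do so, we add a variable whose potential is a shallow well when the chain is nearly solved, and a slope otherwise. The transition from well to slope creates nearly stationary points far from the minimizer. A second group of variables moves these points to the ends of a long hidden curve. There we add a strong gradient toward the solution, which restores the error bound in a region that the algorithm does not reach. Finally, we use $\|x-y\|$ as the time parameter of the chain, which makes the construction a denoising problem. ∎

Theorems 3.5 and 3.6 give (2).

The starting radius $r$ has a further use. If $f$ is linear with a nontrivial kernel, then $\nabla F_0$ vanishes on $x^*(0)+\ker f$, so Assumption 3.2 fails at $\lambda=0$. The natural error-bound constant is then proportional to $1/\lambda$. For example, it is at most $1/(\lambda\mu)$ if the noise is Gaussian and $h$ is $\mu$-strongly convex on each ball.

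**Corollary 3.7.** *Let Assumption 3.1 hold and let $x^*(\cdot)$ be $C$-Lipschitz on $[0,\Lambda]$. Suppose that for each $\lambda\in(0,\Lambda]$ the error bound holds with radius $\delta$ and constant $\sigma\Lambda/\lambda$. Put $k=\max\{1,64\kappa(C\Lambda/\delta)^2\}$. Then Algorithm 1, run from $(x^*(0),\Lambda/k)$ with $k\sigma$ in place of $\sigma$, returns a point within $\varepsilon$ of $x^*(\Lambda)$. Its cost is at most (3) with $k\kappa$ in place of $\kappa$.*

*Proof.* Assumption 3.2 holds on $[\Lambda/k,\Lambda]$ with constant $k\sigma$. The starting error is at most $C\Lambda/k\le\delta/(8\sqrt{k\kappa})$, so Theorem 3.5 applies. ∎

## 4 Conclusions

Under the assumptions of Liu et al. (2023), following the MAP path costs $\Theta(\kappa^{5/2})$ queries per error-bound radius, and a single loop of gradient descent attains this cost. The lower bound concerns high dimension and black-box access to the log-density, so methods that inspect the network may do better. We do not claim that the bound in Corollary 3.7 is optimal, and we have not addressed the cost of finding $x^*(0)$ in under-determined problems.

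## A Omitted Proofs

### A.1 Proof of Theorem 3.5

Let $V(\lambda)=\min F_\lambda$ and $\Delta(x,\lambda)=F_\lambda(x)-V(\lambda)$. Smoothness gives $\Delta(x,\lambda)\le\frac L2\|x-x^*(\lambda)\|^2$. It also shows that Step 4 lowers $\Delta$ by at least $\|\nabla F_\lambda(x)\|^2/(2L)$. We need two lemmas.

**Lemma A.1.** *If $D=\|x-x^*(\lambda)\|\le\delta/2$, then $\Delta(x,\lambda)\ge D^2/(8\sigma)$.*

*Proof.* Let $u$ minimize the coercive function $\Delta(u,\lambda)+\|u-x\|^2/(2\sigma)$. Comparison with $x^*(\lambda)$ gives $\|u-x\|\le D$, so $\|u-x^*(\lambda)\|\le\delta$. Since $\nabla F_\lambda(u)=(x-u)/\sigma$, the error bound gives $\|u-x^*(\lambda)\|\le\|u-x\|$. Hence $\|u-x\|\ge D/2$. Comparison with $x$ gives $\Delta(x,\lambda)\ge\|u-x\|^2/(2\sigma)\ge D^2/(8\sigma)$. ∎

**Lemma A.2.** *We have $\ell<\infty$, $\ V'(\lambda)=h(x^*(\lambda))$, and $\int_{\lambda_0}^\Lambda\|\nabla h(x^*(\lambda))\|\,d\lambda\le L\ell$.*

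*Proof.* For $\lambda<\lambda'$,
$$\nabla F_{\lambda'}(x^*(\lambda))=(\lambda'-\lambda)\nabla h(x^*(\lambda)).$$
When $\lambda'-\lambda$ is small, uniform continuity lets us apply the error bound to the left side. The path is therefore Lipschitz, and $\ell<\infty$. The left side also has norm at most $L\|x^*(\lambda')-x^*(\lambda)\|$, so Riemann sums give the integral bound. Finally, optimality gives
$$h(x^*(\lambda'))\le\frac{V(\lambda')-V(\lambda)}{\lambda'-\lambda}\le h(x^*(\lambda)),$$
and continuity yields the formula for $V'$. ∎

*Proof of Theorem 3.5.* We claim that throughout the run
$$\Delta(x,\lambda)\le Lr^2/2,\qquad\|x-x^*(\lambda)\|\le\delta/4. \tag{4}$$
This holds initially. Step 4 does not increase $\Delta$ and at most doubles the distance. Lemma A.1 then bounds the new distance by $\sqrt{4\kappa r^2}=\delta/4$.

In Step 2, the function $\lambda'\mapsto\|\nabla F_{\lambda'}(x)\|$ is convex, so it is at most $r/\sigma$ on the whole interval traversed. By the error bound, the continuous function $\|x-x^*(\lambda')\|$ takes no value in $(r,\delta]$ on that interval. It starts below $\delta$, so it is at most $r$ throughout. This proves (4). In particular, the test in Step 3 certifies accuracy $\varepsilon$.

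The map $\nabla h=(\nabla F_\Lambda-\nabla F_0)/\Lambda$ is $2L/\Lambda$-Lipschitz. On an interval traversed in Step 2 we therefore have
$$\partial_\lambda\Delta(x,\lambda)=h(x)-h(x^*(\lambda))\le r\|\nabla h(x^*(\lambda))\|+Lr^2/\Lambda .$$
These intervals do not overlap, so by Lemma A.2 they add at most $Lr\ell+Lr^2$ to $\Delta$ in total. Each gradient step with $\lambda<\Lambda$ has $\|\nabla F_\lambda(x)\|\ge r/\sigma$. Since $\Delta\ge0$, the number of such steps is at most
$$\frac{Lr\ell+\frac32Lr^2}{r^2/(2L\sigma^2)}=16\kappa^{5/2}\frac\ell\delta+3\kappa^2 .$$

Once $\lambda=\Lambda$, the inequality $\Delta\le\frac12L\sigma^2\|\nabla F_\Lambda\|^2$ shows that each step multiplies $\Delta$ by at most $1-\kappa^{-2}$. After $\lceil2\kappa^2\log_+(r/\varepsilon)\rceil$ steps, $\Delta\le L\varepsilon^2/2$. Each further step lowers $\Delta$ by more than $\varepsilon^2/(2L\sigma^2)$, so there are at most $\kappa^2$ of them. Adding the final query gives (3). ∎

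### A.2 Proof of Theorem 3.6

Fix positive integers $b$, $M$ and $d>4M+3$, and put $T=b^4$. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only. For a $C^1$ function, a bound on second derivatives means a bound on the local Lipschitz constant of its gradient.

Fix a smooth function $S$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. Put $\nu(u)=1-S(|u|-1)$. Thus $\nu=1$ on $[-1,1]$ and $\nu=0$ outside $(-2,2)$.

The proof uses four lemmas. The first builds the moving chain. Let $\varphi(u)=1/(1+e^{-u})$ and define $a(t)\in\mathbb R^d$ by
$$a_i(t)=S(t)\,T^{-1/2}\varphi(t-i/T)\quad(i\le M),\qquad a_i(t)=0\quad(i>M).$$
The $a_i$ are nonincreasing in $i$. They satisfy $a_i\le T^{-1/2}\min\{1,e^{t-i/T}\}$ and $|a_i'|+|a_i''|\lesssim T^{-1/2}e^{-|t-i/T|}$. Summing over $i$ gives
$$\|a'\|+\|a''\|+T^{-1/2}\sum_i|a_i''|\lesssim1,\qquad\|a(t)\|^2\lesssim1+|t|. \tag{5}$$
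For $z\in\mathbb R^d$, write $D=\|z-a(t)\|$.

**Lemma A.3.** *There are a $C^1$ function $\Psi(z,t)$, equal to $\|z\|^2$ for $t\le0$, and a number $\vartheta\in(0,1/100]$ depending only on $M$ and $T$, such that $4\vartheta\|a\|\le a_M$ for all $t$ and the following hold.*

*(a) $D^2/4\le\Psi\lesssim D^2$, and the first and second derivatives of $\Psi$ are $O(1+D)$.*

*(b) If $D\le4$ and $\beta\ge0$, then $\|\nabla_z\Psi+\beta(z-a)\|\gtrsim(b^{-2}+\beta)D$.*

*(c) Let $0\le j<M$. At points with $|z_i|\le\vartheta\|z\|$ for all $j<i\le M$, the value and gradient of $\Psi$ are those of a fixed function of $(t,\|z\|^2,z_1,\dots,z_{j+1})$.*

*Proof.* Choose a smooth nondecreasing $\psi$ with $\psi(u)\le u$ everywhere, $\psi(u)=u$ outside $[-1,\frac12]$, and $\psi=-\frac12$ on $[-\frac14,\frac14]$. Let $\iota\le1/8$ be a small absolute multiple of $b^{-2}$. Put
$$\Gamma(u)=1-S(4u-2),\qquad B_0(u)=(1-\psi(u))^2-(1-u)^2,\qquad B(u)=B_0(u)+u^2\nu(u/\iota).$$
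Both $B_0$ and $B$ are nonnegative, are supported in $[-1,\frac12]$, and are $O(1)$ together with their first two derivatives. For $|u|\le\iota$ we have $B(u)=\frac54+2u$.

For $t>0$, write $u_i=z_i/a_i$ for $i\le M$. With a large absolute constant $K_0$, define
$$E=\sum_{i=2}^Ma_i^2\,\Gamma(u_{i-1})B(u_i),\qquad J=D^2+E-\|z\|^2,\qquad\Psi=\|z\|^2+\nu\Big(\frac{\|z\|}{K_0\|a\|}\Big)J .$$

(a) View the $i$-th summand of $E$ as a function of $(z_{i-1},z_i,a_{i-1},a_i)$. Since $a_i\le a_{i-1}$ and $\Gamma'$ and $B$ have compact support, its first derivatives are $O(a_i)$ and its second derivatives are $O(1)$. It vanishes unless $u_i\le\frac12$, in which case $a_i\le2|z_i-a_i|$. Each variable occurs in at most two summands. By (5), taking derivatives in $(z,t)$,
$$0\le E\lesssim\min\{D,\|a\|\}^2,\qquad\|\nabla E\|\lesssim\min\{D,\|a\|\},\qquad\|\nabla^2E\|\lesssim1 .$$
The first two derivatives of $D^2$ are $O(1+D)$. This proves (a) on $\|z\|\le K_0\|a\|$, where $\Psi=D^2+E$.

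On $\|z\|\ge K_0\|a\|$, we have $|J|\lesssim\|a\|\|z\|$ and $\|\nabla_zJ\|\lesssim\|a\|$. Hence, with constants independent of $K_0$,
$$\Psi=D^2(1+O(1/K_0)),\qquad\nabla_z\Psi=2(z-a)+O(D/K_0). \tag{6}$$
Fix $K_0$ so that both relative errors are at most $\frac12$.

On $\|z\|\le2K_0\|a\|$, the function $J$ and its first two derivatives are $O(\|a\|^2)$, $O(\|a\|)$ and $O(1+\|a\|)$, respectively. The first two derivatives of the cutoff are $O(\|a\|^{-1})$ and $O(\|a\|^{-2}+\|a\|^{-1})$. Where the cutoff varies, $D$ is comparable to $\|a\|$, so the derivative bounds follow. The same estimates show that $\Psi-\|z\|^2$ and its gradient tend to zero uniformly as $t\downarrow0$. Thus $\Psi$ is $C^1$, and the bounds extend across $t=0$.

(b) The claim is immediate for $t\le0$, and follows from (6) when $\|z\|\ge K_0\|a\|$. In the remaining region, let $Y$ be the $z$-gradient of $D^2+E$ with $B_0$ in place of $B$. The difference $B-B_0$ and its derivative are $O(\iota)$ and are supported in $[-\frac14,\frac14]$, so $\nabla_z\Psi=Y+O(\iota D)$. For $i>M$ we have $Y_i=2z_i$. For $i\le M$,
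$$Y_i=-2a_i\Big[(1-\Gamma(u_{i-1}))(1-u_i)+\Gamma(u_{i-1})(1-\psi(u_i))\psi'(u_i)\Big]+\frac{a_{i+1}^2}{a_i}\Gamma'(u_i)B_0(u_{i+1}),$$
where $\Gamma(u_0):=0$ and the last term is absent for $i=M$. Every term is zero or has the sign of $z_i-a_i$. Therefore $\langle Y,z-a\rangle\ge0$. Moreover, $|Y_i|\ge2|z_i-a_i|$ if $u_i\notin[-1,\frac12]$ or $\Gamma(u_{i-1})=0$.

If all $u_i\ge\frac34$, then $\|Y\|\ge2D$. Otherwise, let $k$ be the first index with $u_k<\frac34$. Then
$$|Y_k|\ge a_k/2,\qquad D^2\le\|Y\|^2/4+4\sum_{i\ge k}a_i^2 .$$
If $t-k/T\le1$, summing a geometric series gives $\sum_{i\ge k}a_i^2\lesssim Ta_k^2$. If $t-k/T>1$, then $a_k\ge T^{-1/2}/2$, and we use $D\le4$. In every case $\|Y\|\gtrsim D/b^2$. Since $\|Y+\beta(z-a)\|\ge\max\{\|Y\|,\beta D\}$, part (b) follows once $\iota b^2$ is small enough.

(c) We have $a_M\ge e^{-M/T}\|a\|/\sqrt M$, so we can choose $\vartheta\le1/100$ with $4K_0\vartheta\|a\|\le\iota a_M$ for all $t$. For $t\le0$ or $\|z\|>2K_0\|a\|$, the value and gradient of $\Psi$ are those of $\|z\|^2$. Otherwise $|u_i|\le\iota/2$ for $j<i\le M$. Near such a point, each index $j+2\le i\le M$ contributes
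$$-2a_iz_i+a_i^2+a_i^2\big(\tfrac54+2u_i\big)=\tfrac94a_i^2$$
to $J$. Making this replacement in the definition of $\Psi$ gives the required function. ∎

The second lemma changes a sign $q$ from $+1$ to $-1$ while keeping $q$ and a gradient $\nabla P$ from vanishing together, except in a hidden region.

For $\theta\in\mathbb R^d$, label $4M+3$ of the coordinates by the integers $|i|\le2M+1$, and give $\theta_i$ the *level* $\lfloor|i|/2\rfloor$. The other coordinates have no level. Define
$$\omega(\theta)=\nu(\|\theta\|/8)\;S\Big(8\sum_{i\text{ of level }M}\theta_i^2-1\Big).$$

**Lemma A.4.** *There are smooth functions $P(s,\theta)$ and $q(s,\theta)$ and an absolute constant $c_1\in(0,1]$ such that the following hold.*

*(a) $P-\|\theta\|^2$, $q$ and their first two derivatives are $O(1)$. The pair $(P,q)$ equals $(\|\theta\|^2,1)$ for $s\le1$ and $(\|\theta\|^2,-1)$ for $s\ge2$.*

*(b) $\|\nabla_\theta P\|+|q|\ge c_1$ whenever $\omega(\theta)<1$.*

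*(c) Let $0\le j<M$, and suppose that $|\theta_i|\le\|\theta\|/100$ at all levels above $j$. Then near $\theta$ we have $\omega=0$, and $P$ and $q$ are fixed functions of $s$, $\|\theta\|^2$ and the coordinates of level at most $j+1$.*

*Proof.* Enlarge $\mathbb R^d$ to a Hilbert space $\mathcal H$ by adding orthonormal vectors $e_i$ for $|i|>2M+1$. We first construct $(P,q)$ on $\mathcal H$, where the inequality in (b) will hold without exception.

*A curve.* Take the polygonal line through the points $4e_i-2(e_0+e_1)$, $i\in\mathbb Z$. Round all corners in the same way, each within distance $1$ of its vertex and inside the triangle formed with the two neighboring vertices. This gives a smooth embedded unit-speed curve $\gamma:\mathbb R\to\mathcal H$ with $\|\gamma\|<7$. We parametrize it so that $\gamma(p)=p\gamma'(0)$ for $|p|\le1$.

The curve is periodic up to an isometry, and triangles with disjoint vertex sets are uniformly separated. Hence its derivatives of each fixed order are bounded, and $\|\gamma(p)-\gamma(p')\|\gtrsim\min\{|p-p'|,1\}$.

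Let $\zeta(\theta)$ be the squared distance from $\theta$ to the curve. Consider the tube $\zeta<5\zeta_0$, for a small absolute constant $\zeta_0<1/20$. For $\theta$ in the tube, the parameters with $\|\theta-\gamma(p)\|^2\le5\zeta_0$ lie in an interval of length $O(\sqrt{\zeta_0})$. On that interval, $\|\theta-\gamma(p)\|^2$ is uniformly convex in $p$. There is thus a unique nearest parameter $p(\theta)$, and the implicit function theorem gives
$$\nabla p=\frac{\gamma'(p)}{1-\langle\theta-\gamma(p),\gamma''(p)\rangle},\qquad\nabla\zeta=2(\theta-\gamma(p)).$$
These two vectors are orthogonal, they and their derivatives are $O(1)$, and $\|\nabla p\|\ge\frac12$.

*Lifting.* Call a pair of functions $(P,q)$ *good* if $\|\nabla P\|+|q|\gtrsim1$ everywhere. The *lift* of a pair $(\bar P,\bar q)$ on $\mathbb R$ is the pair
$$P=\|\theta\|^2+\nu\Big(\frac{\zeta}{2\zeta_0}\Big)\big(\bar P(p)+\zeta-\|\theta\|^2\big),\qquad q=1+\nu\Big(\frac\zeta{\zeta_0}\Big)(\bar q(p)-1),$$
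extended by $(\|\theta\|^2,1)$ outside the tube. Lifting commutes with convex combinations. It also preserves goodness:

- If $\zeta\le\zeta_0$, then $q=\bar q(p)$ and $\|\nabla P\|\ge|\bar P'(p)|/2$.
- If $\zeta_0\le\zeta\le2\zeta_0$, then $\|\nabla P\|\ge\|\nabla\zeta\|\ge2\sqrt{\zeta_0}$.
- If $\zeta\ge2\zeta_0$, then $q=1$.

*Two families of good pairs.* For $\mu\in[-2,2]$, put
$$W_\mu(p)=\mu^2+\tfrac12-(\mu+\cos p)^2=-2\mu\cos p-\tfrac12\cos2p .$$
This function has a bounded primitive, and $W_\mu\ge\frac14$ wherever $|\mu+\cos p|\le\frac12$. Define
$$\mathrm I_\mu=\Big(\int_0^pW_\mu,\ \ \mu+\cos p\Big),$$
$$\mathrm{II}_\mu=\Big(\int_0^{|p|}\big[2u\nu(u)+(1-\nu(u))W_\mu(u)\big]du,\ \ \mu+\cos p-4\nu(2p)\Big).$$
Both pairs are smooth, affine in $\mu$, and bounded together with their first two derivatives. The pair $\mathrm I_\mu$ is good by the property of $W_\mu$. The pair $\mathrm{II}_\mu$ is also good:

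- For $|p|\le\frac12$, we have $\bar q\le-1$.
- For $\frac12\le|p|\le1$, we have $|\bar P'|\ge1$.
- For $|p|\ge1$, the inequality $|\bar q|\le\frac12$ implies $|\bar P'|\ge\frac14$.

*The homotopy.* Use the same names for the lifts, and let $q_*$ be the second component of the lift of $\mathrm{II}_2$. Consider the seven pairs
$$(\|\theta\|^2,1),\quad\mathrm I_2,\quad\mathrm I_{-2},\quad\mathrm{II}_{-2},\quad\mathrm{II}_2,\quad(\|\theta\|^2,q_*),\quad(\|\theta\|^2,-1).$$
The six segments joining consecutive pairs consist of uniformly good pairs, for the following reasons.

1. On the first, $q\ge1$.
2. The second consists of the lifts of $\mathrm I_\mu$.
3. The third consists of lifts of pairs with $\bar q\le-1$.
4. The fourth consists of the lifts of $\mathrm{II}_\mu$.
5. On the fifth, consider the open set $q_*<1$. There $\zeta<2\zeta_0$ and $|p|<1$, so the first component of $\mathrm{II}_2$ is $p^2+\zeta=\|\theta\|^2$. The pair therefore does not change on this set. Elsewhere $q\ge1$.
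6. On the sixth, $\|\theta\|^2\le\zeta_0$ implies $\zeta\le\zeta_0$ and $|p|\le\frac12$, so $q\le-1$. Elsewhere $\|\nabla P\|\ge2\sqrt{\zeta_0}$.

Traverse the $k$-th segment with weight $S(6s-5-k)$, for $k=1,\dots,6$. This defines $(P,q)$ on $\mathbb R\times\mathcal H$, and its restriction to $\mathbb R\times\mathbb R^d$ satisfies (a).

*Locality.* Every point $\gamma(p)+2(e_0+e_1)$ is a convex combination of three consecutive vectors $4e_i$. One of those three coordinates is at least $\frac43$. Suppose that $|\theta_i|<\frac12$ for all $|i|>2j+1$. Then every curve point within distance $\frac12$ of $\theta$ has that large coordinate at an index $|i|\le2j+1$. Such a point lies in $\operatorname{span}\{e_i:|i|\le2j+3\}$.

If $\|\theta\|>8$, then $\theta$ is outside the closure of the tube. If $\|\theta\|\le8$ and $\omega(\theta)<1$, the preceding observation applies with $j=M-1$, so $\gamma(p)$ and $\gamma'(p)$ lie in $\mathbb R^d$ whenever $\theta$ is in the tube. In both cases the gradient of $P$ in $\mathcal H$ belongs to $\mathbb R^d$. This proves (b).

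Under the hypothesis of (c), the same observation shows that only curve points in the span of levels at most $j+1$ matter near $\theta$. Distances to these points depend only on $\|\theta\|^2$ and the corresponding coordinates. Finally, if $\|\theta\|\le16$, the sum in the definition of $\omega$ is at most $4(0.16)^2<\frac18$. If $\|\theta\|>16$, the cutoff vanishes. In both cases $\omega=0$ near $\theta$. ∎

The third lemma combines these pieces to extend the error bound to radius $b$. Let
$$v=(z,\theta,w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R,\qquad v^*(t)=(a(t),0,0).$$
Write $m(u)=u^2/(1+u^2)$ and $w_\pm=\max\{\pm w,0\}$. Define
$$H(s,\theta,w)=P(s,\theta)+\eta\big[q(s,\theta)\,m(w_+/b)+m(w_-/b)-S(s-2)\arctan(w/b)\big],$$
$$\Phi(v,t)=K\big(\sqrt{1+\Psi}-1\big)+H(\Psi,\theta,w)+\eta\,\omega(\theta)\,m(D).$$

**Lemma A.5.** *For suitable absolute constants $\eta,K>0$, the following hold.*

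*(a) $\nabla\Phi$ is $O(1)$-Lipschitz. Also $\Phi\ge0$, with equality exactly when $v=v^*(t)$.*

*(b) If $\|v-v^*(t)\|\le b$, then $\|\nabla_v\Phi\|\gtrsim\|v-v^*(t)\|/b^2$.*

*(c) If $t\le0$, $\|v\|\le b$, $\beta\ge1$ and $\chi\in[0,1]$, then $\|\chi\beta v+(1-\chi)\nabla_v\Phi\|\gtrsim\|v\|/b^2$.*

*Proof.* The gradient $\nabla\omega$ is $O(1)$ and vanishes for $\|\theta\|^2\le\frac18$. We can therefore choose $\eta$ so that
$$\|\nabla_\theta\Phi-\nabla_\theta P\|\le c_1/4,\qquad\eta\|\nabla\omega\|\le\|\theta\| .$$
The function $H$ is bounded below by an absolute constant. Its derivative $\partial_sH$ is $O(1)$ and vanishes outside $1\le s\le3$. We can therefore choose $K$ so that $\Phi>0$ whenever $\Psi\ge1$, and so that everywhere
$$\alpha:=\frac K{2\sqrt{1+\Psi}}+\partial_sH\ge\frac1{\sqrt{1+\Psi}} .$$

(a) When $\Psi\le1$, all terms of $\Phi$ are nonnegative, and they vanish together only at $v^*(t)$. By Lemma A.3(a) and (5), the functions $\sqrt{1+\Psi}$ and $m(D)$ have first and second derivatives of size $O(1)$. The function $H$ has second derivatives of size $O(1)$. It varies with $s=\Psi$ only where $\Psi\le3$, and there $D\le4$. The Lipschitz bound follows from the chain rule.

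(b) We have
$$\nabla_z\Phi=\alpha\nabla_z\Psi+\frac{2\eta\omega}{(1+D^2)^2}(z-a),$$
so Lemma A.3(b) gives
$$\|\nabla_z\Phi\|\gtrsim(b^{-2}+\omega)D\qquad\text{when }\Psi\le3. \tag{7}$$
We also have
$$\partial_w\Phi=\frac\eta b\Big[q\,m'(w_+/b)-m'(w_-/b)-\frac{S(\Psi-2)}{1+(w/b)^2}\Big]. \tag{8}$$
Here $m'(u)\ge u/2$ on $[0,1]$. The nonzero terms in (8) always have the same sign, because $q=-1$ when $\Psi\ge2$. There are three cases.

*Case $\Psi\le1$.* Here $\langle\nabla_\theta\Phi,\theta\rangle\ge\|\theta\|^2$ and $w\,\partial_w\Phi\ge\eta w^2/(2b^2)$. Together with (7), this proves the claim.

*Case $\Psi\ge3$.* By (8), $|\partial_w\Phi|\ge\eta/(2b)\gtrsim\|v-v^*\|/b^2$.

*Case $1<\Psi<3$.* Here $D\gtrsim1$, so (7) gives $1+D\lesssim b^2\|\nabla_v\Phi\|$. Since $\nabla_\theta\Phi=2\theta+O(1)$, the same bound holds for $\|\theta\|$. It remains to bound $|w|$.

If $|q|\ge c_1/2$, then (8) gives $|w|\lesssim b^2|\partial_w\Phi|$. Otherwise, Lemma A.4(b) shows that $\|\nabla_\theta P\|\ge c_1/2$ or $\omega=1$. The first alternative gives $\|\nabla_\theta\Phi\|\ge c_1/4$, and the second gives $\|\nabla_z\Phi\|\gtrsim1$ by (7). In both, $|w|\le b\lesssim b^2\|\nabla_v\Phi\|$.

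(c) Now $\Psi=\|z\|^2$ and $\langle\nabla_z\Phi,z\rangle\ge2\|z\|^2/\sqrt{1+\|z\|^2}$. If $\|z\|\le1$, the first case above gives $\langle\nabla_v\Phi,v\rangle\gtrsim\|v\|^2/b^2$, and we take the inner product of the vector in (c) with $v$. If $\|z\|\ge1$, its inner product with $(z,0,0)$ is at least $\|z\|$. Its norm is then at least $1\ge\|v\|/b^2$. ∎

The fourth lemma produces a denoising problem with $y=0$. For $x=(x_0,v)\in\mathbb R^{2d+2}$ and a parameter $R$, put $\rho=\|x\|$ and $\chi=\nu(16\rho/R)$. Define
$$N(x)=2R\chi\,(\rho-x_0)+(1-\chi)\big[\Phi(v,\rho-R/4)+(x_0)_-^2\big],\qquad h(x)=(\rho-R)^2+N(x).$$

**Lemma A.6.** *There is an absolute constant $A\ge64$ such that, for $R\ge Ab$, the family $F_\lambda=\|x\|^2+\lambda h$ with $\lambda\in[0,1]$ is $C$-regular with*
$$(L,\sigma,\delta,C)=(A,\ Ab^2,\ b/A,\ AR).$$
*The $z$-component of $x^*(1)$ is $a(R/4)$.*

*Proof.* All implied constants below are independent of $A$, which we choose large at the end.

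*Minimizers.* By (5), $\|a(\rho-R/4)\|\le\rho/4$ for every $\rho\ge0$. The function $N$ is nonnegative. On the sphere of radius $\rho$, it vanishes exactly at
$$\xi(\rho)=\Big(\sqrt{\rho^2-\|a(\rho-R/4)\|^2},\ v^*(\rho-R/4)\Big).$$
The map $\xi$ is $O(1)$-Lipschitz by (5). With $\rho_\lambda=\lambda R/(1+\lambda)$, we have
$$F_\lambda=(1+\lambda)(\rho-\rho_\lambda)^2+\lambda N+\text{const}. \tag{9}$$
Thus $x^*(\lambda)=\xi(\rho_\lambda)$ is the unique minimizer, and it is $O(R)$-Lipschitz in $\lambda$. Since $\rho_1=R/2$, the last assertion follows.

*Smoothness.* For $\rho\le R/16$, we have $h(x)=\|x-(R,0)\|^2$. For $\rho\ge R/32$, Lemma A.5(a) gives $\Phi=O(\rho^2)$ and $\nabla\Phi=O(\rho)$, while $\nabla^2\rho=O(1/\rho)$. The first two derivatives of $\chi$ are $O(1/R)$ and $O(1/R^2)$, and they are supported where $R/16\le\rho\le R/8$. Hence $N$ and $h$ have second derivatives of size $O(1)$ on $\rho\ge R/32$. So $\nabla h$ is globally $O(1)$-Lipschitz.

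*Error bound.* Let $\|x-x^*(\lambda)\|\le b/A$. If $\rho<R/16$, then $\rho_\lambda\le R/4$ and $x^*(\lambda)=(\rho_\lambda,0)$. In this case $\nabla F_\lambda(x)=2(1+\lambda)(x-x^*(\lambda))$, which suffices.

Suppose instead that $\rho\ge R/16$. Then $\rho_\lambda\ge R/32$, so $\lambda\ge1/32$. Also $\|x-\xi(\rho)\|\lesssim b/A$. For large $A$ this gives $\|x-\xi(\rho)\|\le b\le R/64$, and hence $x_0\ge\rho/2$.

Parametrize the sphere of radius $\rho$ near $x$ by $v$. This parametrization has derivative $O(1)$, and the gradient of $F_\lambda$ in it is
$$\lambda\Big[\chi\frac{2R}{x_0}v+(1-\chi)\nabla_v\Phi\Big].$$
Apply Lemma A.5(b) if $\chi=0$. If $\chi>0$, then $\rho<R/8$ and Lemma A.5(c) applies. In both cases,
$$\|x-\xi(\rho)\|\lesssim\|v-v^*(\rho-R/4)\|\lesssim b^2\|\nabla F_\lambda(x)\| .$$
The segment from $x$ to $\xi(\rho)$ stays at distance at least $R/32$ from the origin, and $\nabla N(\xi(\rho))=0$. Therefore $\|\nabla N(x)\|\lesssim\|x-\xi(\rho)\|$. Differentiating (9) now gives $|\rho-\rho_\lambda|\lesssim b^2\|\nabla F_\lambda(x)\|$. We conclude that
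$$\|x-x^*(\lambda)\|\le\|x-\xi(\rho)\|+O(|\rho-\rho_\lambda|)\lesssim b^2\|\nabla F_\lambda(x)\| .$$
It remains to take $A$ larger than all the implied constants. ∎

We can now prove the theorem.

*Proof of Theorem 3.6.* First consider the normalized instance of Lemma A.6 and an algorithm making $Q$ queries. Set $M=Q+T$.

*Hiding the coordinates.* Draw independent uniformly random orthogonal $d\times d$ matrices $U$ and $U'$, and use the prior term $h(x_0,U^\top z,U'^\top\theta,w)$. This preserves $\|x\|^2$, the point $x^*(0)=0$, and all the parameters. Column $i\le M$ of $U$ has level $i$. The columns of $U'$ inherit the levels of the coordinates of $\theta$.

Call a point *$j$-blind* if $|\langle u,z\rangle|\le\vartheta\|z\|$ for every column $u$ of $U$ of level above $j$, and the same holds for $U'$ and $\theta$. Let $j<M$. By Lemmas A.3(c) and A.4(c), the oracle's answer at a $j$-blind point is given by a formula that involves only the point and the columns of level at most $j+1$. In particular, the term $\omega\,m(D)$ vanishes near such a point.

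Consider a simulated run in which query $k$ is answered by this formula with $j=k-1$, and by zero where the formula is undefined. Count the output as query $Q+1$. In this run, query $k$ depends only on the algorithm's randomness and the columns of level at most $k-1$. Conditionally on these, each column of higher level is uniform on the unit sphere of a subspace of dimension at least $d-4M-3$. There are at most $5M$ such columns.

Apply Markov's inequality to the squared inner products and take a union bound. The probability that some query $k$ fails to be $(k-1)$-blind is at most
$$\frac{5M(Q+1)}{\vartheta^2(d-4M-3)} .$$
Since $\vartheta$ does not depend on $d$, this is at most $\frac14$ for large $d$. Outside this event, the true and simulated runs agree by induction, and the output is $Q$-blind.

*The error of a blind output.* Let $\hat z$ be the $z$-component of the output in the basis $U$, and let $a=a(R/4)$. If $\|\hat z\|\ge2\|a\|$, then $\|\hat z-a\|\ge\|a\|\ge\sqrt T\,a_M$. Otherwise $|\hat z_i|\le2\vartheta\|a\|\le a_M/2$ for the $T$ indices $Q<i\le M$. In both cases,
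$$\|\hat x-x^*(1)\|\ge\tfrac12\sqrt T\,a_M\ge\tfrac14\min\big\{1,\ e^{R/4-1-Q/T}\big\}. \tag{10}$$
By averaging, there is a fixed pair $(U,U')$ for which (10) holds with probability at least $\frac34$ over the algorithm's randomness.

*Scaling.* Take $c_0=A^3$ and set
$$b=\lfloor\sqrt\kappa/A\rfloor,\qquad s_0=\frac{A\delta}b,\qquad R=\frac{bC\Lambda}{A^2\delta}\ge Ab .$$
For $\lambda\in[0,\Lambda]$, use the loss
$$\frac{Ls_0^2}{A}\,F_{\lambda/\Lambda}(x/s_0)=\frac LA\|x\|^2+\lambda\,\frac{Ls_0^2}{A\Lambda}\,h(x/s_0).$$
By Lemma A.6, it is $L$-smooth and its path is $C$-Lipschitz. Its error bound has radius $\delta$ and constant $A^2b^2/L\le\sigma$.

The first term is a Gaussian denoising loss with $y=0$. Since $h\ge(\|x\|-R)^2$, the coefficient of $\lambda$ is a negative log-density up to an additive constant. That constant does not depend on $(U,U')$, so it reveals nothing. The density is positive and $C^1$, and both it and its gradient have Gaussian tails. It is therefore the density of a normalizing flow, namely the triangular transport of Rosenblatt (1952).

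Finally, let $Q=\lfloor T(R/8+\log(\delta/\varepsilon))\rfloor$. We have $R/8-1\ge b$ and $s_0\ge A^2\delta/\sqrt\kappa>4\varepsilon$. After scaling, (10) bounds the error from below by
$$\frac{s_0}4\min\Big\{1,\ e^b\frac\varepsilon\delta\Big\}=\min\Big\{\frac{s_0}4,\ \frac{Ae^b}{4b}\,\varepsilon\Big\}>\varepsilon .$$
Since $b\ge\sqrt\kappa/(2A)$ and $T=b^4$, we have
$$Q\gtrsim\kappa^{5/2}\frac{C\Lambda}\delta+\kappa^2\log\frac\delta\varepsilon ,$$
which completes the proof. ∎
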